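# SHORT PROOFS OF NECESSARY AND OF CORRECTED SUFFICIENT CONDITIONS FOR OPTIMAL CONTROL PROBLEMS WITH HESSENBERG DIFFERENTIAL-ALGEBRAIC EQUATIONS AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens and Gerdts stated two main theorems for optimal control problems with a Hessenberg differential-algebraic equation (DAE) of arbitrary index, mixed control-state constraints, and no terminal constraints. We give a short proof of the first, a local minimum principle, at full strength: we obtain it in normal form and need the uniform rank condition only for the algebraic and the nearly active constraints. The second, a Riccati-type sufficient condition, is false as stated, as two examples show. We prove its conclusion after two corrections. The Riccati equation retains only inequalities with positive multipliers, and the Legendre-Clebsch condition only those whose multipliers exceed a positive threshold. Under uniform strict complementarity this is the original statement.

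*Mathematics Subject Classification.* 49K15, 34A09.

*Key words and phrases.* Optimal control, Hessenberg DAE, local minimum principle, quadratic growth, Riccati equation.

## 1. Introduction

The purpose of this paper is to obtain the optimality conditions of Martens and Gerdts [6] from the inverse function theorem, Taylor's formula and Gronwall's inequality. Their local minimum principle [6, Theorem 3.1] is proved in full. Their sufficient condition [6, Theorem 4.1] cannot be proved as printed, because its hypotheses do not imply local optimality. Under those hypotheses we prove a growth estimate with two explicit loss terms. A corrected theorem, with the original conclusion in the original norms, follows in a few lines.

Necessary conditions for DAEs are treated in [2, 13]. The proof in [6] starts from a Fritz John theorem in Banach spaces and then shows that the resulting functionals are represented by functions. We use explicit formulas of the kind found there as the *definition* of the multipliers. A single feasible variation then gives stationarity, the sign condition and complementarity at once, so neither a multiplier rule nor a minimum principle for ordinary differential equations is needed. Eliminating regular mixed constraints by an implicit function is classical, see Hestenes [3] and de Pinho and Ilchmann [12]. Rank conditions on nearly active constraints are used in [4] and suggested in [6, Remark 3.2].

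For sufficiency, [6] combines sensitivity analysis, a completion of the square, a perturbed Riccati equation and the abstract two-norm theorem of Maurer [7]. Closest to our argument is the direct method of Pickenhain [11] and Maurer and Pickenhain [8], see also Zeidan [15]. That method verifies a pointwise Hamilton-Jacobi inequality for a quadratic function through second order conditions for a parametric program. We keep the quadratic function and the classical completion of the square, but need no Hamilton-Jacobi inequality, parametric program or perturbation of the Riccati equation. Since the initial state is locally fixed, the missing positivity comes from Gronwall's inequality, a device known in linear-quadratic theory [14]. Thresholds on multipliers appear in [1]. Isolating the times at which a multiplier is small but positive is an idea used by Osmolovskii for control constraints, see [9] and [10, Section 4]. Optimality conditions for DAEs are also the subject of the thesis [5], whose text we have not been able to compare with ours.

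Let $k\ge 2$ and let $[t_0,t_f]$ be fixed. We write $x=(x_1,\dots,x_{k-1})$ for the differential state, $v=(y,u)$ for the algebraic state and the control, and $z=(x,v)$. The problem **(OCP)** of [6] is to minimize
$$J(z):=\varphi(x(t_f))$$
over $x_i\in W_{i,\infty}^{n_{x_i}}$, $y\in L_\infty^{n_y}$, $u\in L_\infty^{n_u}$, subject to
$$\dot x_1=f_1(x,v),\qquad \dot x_i=f_i(x_{i-1},\dots,x_{k-1})\quad(2\le i\le k-1),\tag{1.1}$$
$$g(x_{k-1})=0,\qquad D\,(x(t_0)-x^0)=0,\qquad c(z)\le 0.\tag{1.2}$$
Here $g$ has $n_y$ components, $c$ has $n_c$ components, and $D$ is block diagonal with blocks $D_i\in\mathbb R^{(n_{x_i}-n_y)\times n_{x_i}}$. We abbreviate (1.1) by $\dot x=f(z)$. For a function $\psi$ of $x$, let $L\psi:=\psi'_xf$ be its derivative along (1.1). The algebraic and hidden constraints are
$$g_j:=L^{k-1-j}g\quad(0\le j\le k-1),\qquad \boldsymbol g:=(g_1,\dots,g_{k-1}).$$

Section 2 fixes the assumptions and reduces the index. Sections 3 and 4 contain the necessary and the sufficient conditions, and Section 5 the counterexamples.

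## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The norm of $W_{m,p}$ is the largest $L_p$-norm of the derivatives of orders $0,\dots,m$. Put
$$\|z\|_Z:=\max\{\max_i\|x_i\|_{i,\infty},\|y\|_\infty,\|u\|_\infty\},\qquad \|z\|_{\hat Z}:=\max\{\max_i\|x_i\|_{i,2},\|y\|_2,\|u\|_2\}.$$
Throughout, $\hat z=(\hat x,\hat v)$ is a feasible point, and $[t]$ denotes evaluation along $\hat z$. Pointwise relations hold for almost every $t$. The letter $C$ denotes constants that depend neither on $t$ nor on the point compared with $\hat z$. The assumptions are numbered as in [6].

**(A1)** $\hat z$ is a local minimizer of (OCP) with respect to $\|\cdot\|_Z$.

**(A2)** The square matrix $E:=\begin{pmatrix}\boldsymbol g'_x(\hat x(t_0))\\ D\end{pmatrix}$ is invertible.

**(A3)** $g'_{0,y}[t]$ has an essentially bounded inverse.

**(A4)** $f_i\in C^{i+1}$, $g\in C^{k+1}$ and $c\in C^2$.

As is implicit in [6], $\varphi$ is differentiable in Section 3 and twice differentiable in Section 4. Assumption (A3) is listed only for comparison and will not be used.

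**Lemma 2.1.** *Let (A2) and (A4) hold. Then $g_0\in C^2$. Moreover, let $z\in W_{1,\infty}\times L_\infty$ solve $\dot x=f(z)$, with $\|z-\hat z\|_\infty$ sufficiently small. Then $x_i\in W_{i,\infty}$ for all $i$,*
$$\|z-\hat z\|_Z\le C\|z-\hat z\|_\infty,\qquad \|z-\hat z\|_{\hat Z}\le C\|z-\hat z\|_2,\tag{2.1}$$
*and $z$ is feasible if and only if*
$$x(t_0)=\hat x(t_0),\qquad g_0(z)=0,\qquad c(z)\le0.\tag{2.2}$$

*Proof.* For $i\ge1$ let $\mathcal F_i$ consist of the $C^{i+2}$ functions of $x_i,\dots,x_{k-1}$, and let $\mathcal F_0$ consist of the $C^2$ functions of $z$. Since $f_l\in\mathcal F_{l-1}\subseteq\mathcal F_{i-1}$ for $l\ge i$, the operator $L$ maps $\mathcal F_i$ into $\mathcal F_{i-1}$. Hence $g_j\in\mathcal F_j$, and $L^jx_i\in\mathcal F_{i-j}$ for $j\le i$. By the chain rule, the $j$-th time derivative of $x_i$ is $(L^jx_i)(z(t))$. It is therefore bounded and differs from that of $\hat x_i$ by at most $C|z(t)-\hat z(t)|$. This gives (2.1).

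Likewise, the derivatives of $g(x_{k-1}(t))$ of orders $0,\dots,k-1$ are $g_{k-1},\dots,g_0$, evaluated along $z$. So this function vanishes identically if and only if $g_0(z)=0$ and $\boldsymbol g(x(t_0))=0$. By (A2), $\hat x(t_0)$ is an isolated zero of $a\mapsto(\boldsymbol g(a),D(a-x^0))$. This gives (2.2). ☐

An *index family* is a measurable map $t\mapsto I(t)\subseteq\{1,\dots,n_c\}$. A subscript $I$ on a vector selects the components in $I(t)$. We set
$$A:=f'_x[t],\quad B:=f'_v[t],\quad h_I:=\begin{pmatrix}g_0\\c_I\end{pmatrix},\quad G_I:=h'_{I,x}[t],\quad N_I:=h'_{I,v}[t].$$
We call $I$ *regular* if $N_IN_I^\top\ge\alpha\,\mathrm{Id}$ almost everywhere for some $\alpha>0$. Equivalently, $N_I$ has full row rank and its right inverse $N_I^\dagger:=N_I^\top(N_IN_I^\top)^{-1}$ is essentially bounded. Passing to principal submatrices shows that subfamilies of a regular family are regular. The Hamilton function is
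$$\mathcal H(z,\lambda,\lambda_g,\eta):=\lambda^\top f(z)+\lambda_g^\top g_0(z)+\eta^\top c(z).$$

## 3. Necessary conditions

Let (A1), (A2), (A4) hold, and suppose that for some $\varrho>0$ the family
$$I(t)=I_\varrho(t):=\{i\mid c_i[t]\ge-\varrho\}$$
is regular. We drop the subscript of $h_I,G_I,N_I$ and put $\tilde A:=A-BN^\dagger G$.

**The multipliers.** Define $\lambda\in W_{1,\infty}$ and $\lambda_g,\eta\in L_\infty$ by
$$\dot\lambda=-\tilde A^\top\lambda,\qquad\lambda(t_f)^\top=\varphi'(\hat x(t_f)),\qquad (\lambda_g^\top,\eta_I^\top):=\mu^\top:=-\lambda^\top BN^\dagger,$$
and $\eta_i:=0$ for $i\notin I(t)$. Then
$$\mathcal H'_x[t]=\lambda^\top A+\mu^\top G=-\dot\lambda^\top,\qquad \mathcal H'_v[t]=\lambda^\top B+\mu^\top N=\lambda^\top B\,\Pi,\tag{3.1}$$
where $\Pi:=\mathrm{Id}-N^\dagger N$ is symmetric, $N\Pi=0$ and $\Pi N^\dagger=0$.

It remains to show that $\mathcal H'_v[t]$ and the componentwise minimum $m:=\min\{\eta,-c[t]\}$ vanish. We have $\eta_im_i\ge m_i^2$, because either $m_i=\eta_i$ or $0\le m_i<\eta_i$. Consider the direction
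$$q:=N^\dagger\begin{pmatrix}0\\m_I\end{pmatrix}-\mathcal H'_v[t]^\top\in L_\infty .$$
By (3.1) it satisfies $Nq=(0,m_I)$ and
$$\lambda^\top Bq=\mathcal H'_v[t]\,q-\mu^\top Nq=-|\mathcal H'_v[t]|^2-\eta^\top m\le-|\mathcal H'_v[t]|^2-|m|^2.\tag{3.2}$$

**A feasible variation.** On the space of all $d=(\xi,w)\in W_{1,\infty}\times L_\infty$ with $\xi(t_0)=0$, define
$$\Psi(d):=\Big(\dot\xi-f(\hat z+d)+f(\hat z),\ \ w+N^\dagger\big(h(\hat z+d)-h(\hat z)-Nw\big)\Big)\in L_\infty\times L_\infty .$$
This map is $C^1$, since $f',g_0',c'$ are uniformly continuous on bounded sets, and $\Psi(0)=0$. The equation $\Psi'(0)d=(p_1,p_2)$ is equivalent to
$$w=p_2-N^\dagger G\xi,\qquad\dot\xi=\tilde A\xi+Bp_2+p_1,\qquad\xi(t_0)=0,\tag{3.3}$$
so $\Psi'(0)$ is bijective. By the inverse function theorem in Banach spaces, $\Psi$ has a $C^1$ inverse near $0$. For small $s\ge0$ put $z_s:=\hat z+\Psi^{-1}(0,sq)$.

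Then $z_s$ solves (1.1) with initial state $\hat x(t_0)$. Multiplying the second component of $\Psi$ by $N$ gives $h(z_s)=h(\hat z)+sNq$. Thus
$$g_0(z_s)=0,\qquad c_i(z_s)=c_i[t]+sm_i\le(1-s)\,c_i[t]\le0\quad(i\in I(t)).$$
For $i\notin I(t)$ we have $c_i(z_s)\le-\varrho+Cs\le0$. By Lemma 2.1, $z_s$ is feasible and $\|z_s-\hat z\|_Z\to0$ as $s\downarrow0$.

Let $\xi$ be the derivative of the differential state of $z_s$ with respect to $s$ at $s=0$. By (3.3), $\dot\xi=\tilde A\xi+Bq$, so $\frac{d}{dt}(\lambda^\top\xi)=\lambda^\top Bq$. Now (A1) and (3.2) yield
$$0\le\frac{d}{ds}J(z_s)\Big|_{s=0}=\lambda(t_f)^\top\xi(t_f)=\int_{t_0}^{t_f}\lambda^\top Bq\,dt\le-\int_{t_0}^{t_f}\big(|\mathcal H'_v[t]|^2+|m|^2\big)\,dt .$$
Hence $\mathcal H'_v[t]=0$ and $m=0$. The latter says that $\eta\ge0$ and $\eta^\top c[t]=0$. With $\lambda_0^\top:=-\lambda(t_0)^\top E^{-1}$, the first result is established.

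**Theorem 3.1.** *Let (A1), (A2), (A4) hold, and let $I_\varrho$ be regular for some $\varrho>0$. Then there are $\lambda\in W_{1,\infty}$, $\lambda_g,\eta\in L_\infty$ and a vector $\lambda_0$ such that*

(i) $\dot\lambda^\top=-\mathcal H'_x[t]$ *and* $\mathcal H'_y[t]=0$ *almost everywhere;*

(ii) $\lambda(t_0)^\top=-\lambda_0^\top E$ *and* $\lambda(t_f)^\top=\varphi'(\hat x(t_f))$;

(iii) $\mathcal H'_u[t]=0$ *almost everywhere;*

(iv) $\eta\ge0$ *and* $\eta^\top c[t]=0$ *almost everywhere.*

**Remark 3.2.** The rank hypothesis of [6, Theorem 3.1] says that the full family $\{1,\dots,n_c\}$ is regular, which makes every $I_\varrho$ regular. That theorem therefore follows, with $\boldsymbol\lambda_{\boldsymbol f}=\lambda$ and cost multiplier $\ell_0=1$. So does the extension indicated in [6, Remark 3.2].

## 4. Sufficient conditions

In this section we assume (A2), (A4) and the following.

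**(A5)** The feasible point $\hat z$ has multipliers $\lambda,\lambda_g,\eta,\lambda_0$ as in Theorem 3.1.

**(A6)** The active family $I_a(t):=\{i\mid c_i[t]=0\}$ is regular.

From now on $\mathcal H$ is formed with these multipliers. For $\delta\ge0$ let
$$I_+^\delta(t):=\{i\mid\eta_i(t)>\delta\}\subseteq I_a(t),\qquad I_+:=I_+^0.$$
For a family $I\subseteq I_a$ we consider two conditions.

**LC($I$):** There is $\beta>0$ such that, almost everywhere, $w^\top\mathcal H''_{vv}[t]\,w\ge\beta|w|^2$ for all $w\in\ker N_I(t)$.

**Ric($I$):** The Riccati equation
$$\dot P+PA+A^\top P+\mathcal H''_{xx}[t]=W_I^\top R_I^{-1}W_I,\qquad P(t_f)=\varphi''(\hat x(t_f)),\tag{4.1}$$
has a bounded symmetric solution on $[t_0,t_f]$, where
$$R_I:=\begin{pmatrix}\mathcal H''_{vv}[t]&N_I^\top\\N_I&0\end{pmatrix},\qquad W_I:=\begin{pmatrix}B^\top P+\mathcal H''_{vx}[t]\\G_I\end{pmatrix}.$$

The remaining assumptions of [6] are **(A7)** $=$ LC($I_+$) and **(A8)** $=$ Ric($I_a$). We begin with a standard fact from linear algebra.

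**Lemma 4.1.** *If $I$ is regular and LC($I$) holds, then $R_I$ has an essentially bounded inverse, and*
$$e^\top\mathcal H''_{vv}[t]\,e\ge\beta|e|^2-C|e|\,|N_Ie|\qquad\text{for all vectors }e.\tag{4.2}$$

*Proof.* Write $M=\mathcal H''_{vv}[t]$ and $N=N_I$. Split $e=e_0+e_1$ orthogonally, with $e_1=N^\dagger Ne$ and $e_0\in\ker N$. For $M_\beta:=M-\beta\,\mathrm{Id}$ we get
$$e^\top M_\beta e=e_0^\top M_\beta e_0+e_1^\top M_\beta(e+e_0)\ge-C|Ne|\,|e|,$$
which is (4.2).

Next let $R_I(e,\nu)=p=(p_1,p_2)$. Then $Ne=p_2$ and $\nu=(N^\dagger)^\top(p_1-Me)$, so $|\nu|\le C(|p|+|e|)$. Since $e^\top Me=e^\top p_1-\nu^\top p_2$, inequality (4.2) gives $\beta|e|^2\le C|p|(|p|+|e|)$. Hence $|e|+|\nu|\le C|p|$. ☐

Now fix families $I\subseteq K\subseteq I_a$ for which LC($I$) and Ric($K$) hold. Both are regular, and LC($K$) holds because $\ker N_K\subseteq\ker N_I$. By Lemma 4.1, $P$ is Lipschitz and
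$$\begin{pmatrix}F\\\Lambda\end{pmatrix}:=R_K^{-1}W_K$$
is essentially bounded. The second block row of $R_K$ shows that $N_KF=G_K$.

Let $z$ be feasible with $\|z-\hat z\|_\infty$ small, so that (2.2) holds. Put
$$d=(\xi,w):=z-\hat z,\qquad e:=w+F\xi,\qquad r:=\|\xi\|_\infty+\|d\|_2 .$$
We have $\xi(t_0)=0$ and $|\dot\xi|=|f(z)-f(\hat z)|\le C|d|\le C(|\xi|+|e|)$. Gronwall's inequality gives $\|\xi\|_\infty\le C\|e\|_2$, and hence
$$r\le C\|e\|_2.\tag{4.3}$$

**Expansion of the cost.** Let $V:=\lambda^\top\xi+\frac12\xi^\top P\xi$. Then $V(t_0)=0$, and the terminal conditions for $\lambda$ and $P$ give
$$J(z)-J(\hat z)=V(t_f)+o(|\xi(t_f)|^2).$$
Since $g_0(z)=g_0[t]=0$ and $\eta^\top c[t]=0$, the adjoint equation yields
$$\dot V=\mathcal H(z)-\mathcal H[t]-\mathcal H'_x[t]\xi-\eta^\top c(z)+\tfrac12\xi^\top\dot P\xi+\xi^\top P\,(f(z)-f[t]).$$
Expand $\mathcal H$ to second order and $f$ to first order, and use $\mathcal H'_v[t]=0$. The remainder is $o(|d|^2)$ uniformly in $t$, because $f,g_0,c$ are $C^2$ and $\hat z$, $P$ and the multipliers are bounded. Integrating, and using $c(z)\le 0$, we find
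$$J(z)-J(\hat z)=\int_{t_0}^{t_f}\Big(\tfrac12Q+\sum_i\eta_i|c_i(z)|\Big)dt+o(r^2)\qquad\text{as }\|d\|_\infty\to0,\tag{4.4}$$
where $Q:=d^\top\mathcal H''_{zz}[t]\,d+\xi^\top\dot P\xi+2\xi^\top P(A\xi+Bw)$.

**Completion of the square.** By (4.1) and the identity $(e,\Lambda\xi)=(w,0)+R_K^{-1}W_K\xi$,
$$\begin{aligned}Q&=w^\top\mathcal H''_{vv}[t]\,w+2\begin{pmatrix}w\\0\end{pmatrix}^{\!\top}W_K\xi+\xi^\top W_K^\top R_K^{-1}W_K\xi\\&=\begin{pmatrix}e\\\Lambda\xi\end{pmatrix}^{\!\top}R_K\begin{pmatrix}e\\\Lambda\xi\end{pmatrix}=e^\top\mathcal H''_{vv}[t]\,e+2(\Lambda\xi)^\top N_Ke.\end{aligned}\tag{4.5}$$
As $h_K[t]=0$, Taylor's formula gives
$$N_Ke=N_Kw+G_K\xi=h_K(z)+O(|d|^2)=(0,c_K(z))+O(|d|^2).$$
Selecting rows gives $N_Ie=(0,c_I(z))+O(|d|^2)$. With (4.2) and $|e|\le C|d|$, we conclude that
$$Q\ge\beta|e|^2-C|d|\,|c_I(z)|-C|\xi|\,|c_K(z)|-C|d|^3 .$$
Insert this into (4.4). The integral of $|d|^3$ is $o(r^2)$. By (4.3), half of the term $\frac\beta2\|e\|_2^2$ absorbs all $o(r^2)$ terms once $\|d\|_\infty$ is small. This proves the following estimate.

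**Proposition 4.2.** *Let (A2), (A4)–(A6), LC($I$) and Ric($K$) hold, where $I\subseteq K\subseteq I_a$. Then there are $\gamma,C_0,\epsilon_0>0$ such that every feasible $z$ with $\|z-\hat z\|_\infty\le\epsilon_0$ satisfies*
$$J(z)-J(\hat z)\ge\gamma r^2+\int_{t_0}^{t_f}\Big(\sum_i\eta_i|c_i(z)|-C_0|d|\sum_{i\in I(t)}|c_i(z)|-C_0|\xi|\sum_{i\in K(t)}|c_i(z)|\Big)dt.\tag{4.6}$$

With $I=I_+$ and $K=I_a$, the proposition applies under the unchanged hypotheses of [6]. To obtain quadratic growth, we choose $I$ and $K$ so that the two losses can be absorbed. This is the second result.

**Theorem 4.3.** *Let (A2) and (A4)–(A6) hold. Suppose that for some $\delta>0$ condition LC($I_+^\delta$) holds, together with Ric($I_+$) or Ric($I_+^\delta$). Then there are $\chi,\epsilon>0$ such that*
$$J(z)\ge J(\hat z)+\chi\|z-\hat z\|_{\hat Z}^2\tag{4.7}$$
*for every feasible $z$ with $\|z-\hat z\|_Z<\epsilon$.*

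*Proof.* Apply (4.6) with $I=I_+^\delta$ and with $K=I_+$ or $K=I_+^\delta$, respectively. For $0<\sigma\le\delta$ let
$$T_\sigma:=\{t\mid 0<\eta_i(t)\le\sigma\text{ for some }i\}.$$
These sets decrease to the empty set as $\sigma\downarrow0$, so their measures $|T_\sigma|$ tend to $0$.

Let $\|d\|_\infty\le\min\{\epsilon_0,\sigma/(2C_0)\}$. An index with $\eta_i(t)>\sigma$ then contributes a nonnegative amount to the integrand in (4.6). An index with $\eta_i(t)\le\sigma$ is not in $I(t)$. If it is in $K(t)$, then $t\in T_\sigma$ and $|c_i(z)|=|c_i(z)-c_i[t]|\le C|d|$. Therefore
$$J(z)-J(\hat z)\ge\gamma r^2-C\int_{T_\sigma}|\xi|\,|d|\,dt\ge\big(\gamma-C|T_\sigma|^{1/2}\big)r^2,$$
with $C$ independent of $\sigma$. Fix $\sigma$ so that the bracket is at least $\gamma/2$, choose $\epsilon$ accordingly, and apply (2.1). ☐

**Corollary 4.4.** *Let (A2)–(A8) hold. Then the conclusion of Theorem 4.3, which is that of [6, Theorem 4.1], is valid in each of the following cases.*

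(a) *Strict complementarity is uniform: $I_a=I_+^\delta$ almost everywhere for some $\delta>0$.*

(b) *$I_a=I_+$ almost everywhere, $\hat v,\lambda_g,\eta$ are continuous, and the inequality in (A7) holds at every $t\in[t_0,t_f]$.*

*Without either assumption, (4.7) still holds for those feasible $z$ near $\hat z$ that satisfy $c_{I_a}(z)=0$.*

*Proof.* In case (a) the three families coincide. In case (b) only LC($I_+^\delta$) has to be checked. If it fails for every $\delta>0$, there are times $t_n$ and unit vectors $w_n\in\ker N_{I_+^{1/n}}(t_n)$ with $w_n^\top\mathcal H''_{vv}[t_n]w_n<1/n$. Along a subsequence, $(t_n,w_n)\to(t,w)$. By continuity, $I_+(t)\subseteq I_+^{1/n}(t_n)$ for large $n$. Hence $w\in\ker N_{I_+}(t)$ and $w^\top\mathcal H''_{vv}[t]w\le0$, a contradiction. The last assertion follows from (2.1) and (4.6) with $I=I_+$, $K=I_a$, since both losses vanish. ☐

**Remark 4.5.** The coercivity estimate [6, (4.3)] is correct under (A2)–(A8), and (4.5) proves it as well. Take $K=I_a$ and let $d$ satisfy $\dot\xi=A\xi+Bw$, $\xi(t_0)=0$ and $G_K\xi+N_Kw=0$. Then $N_Ke=0$, and integrating (4.5) gives
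$$\xi(t_f)^\top\varphi''(\hat x(t_f))\,\xi(t_f)+\int_{t_0}^{t_f}d^\top\mathcal H''_{zz}[t]\,d\,dt\ge\beta\|e\|_2^2 .$$
Estimate (4.3) holds as before. By induction, the $j$-th derivative of $\xi_i$ is $(L^jx_i)'[t]\,d$ for $j\le i$, so $\|d\|_{\hat Z}\le C\|e\|_2$. What fails in [6] is the final passage from coercivity on this subspace to (4.7).

## 5. Examples

Both examples have $k=2$, the interval $[0,1]$, the state $x=(a,b,p)$ and scalar $y,u$. We minimize $b(1)$ subject to
$$\dot p=y,\qquad p=0,\qquad a(0)=b(0)=0,\qquad -u\le0,$$
and polynomial equations for $a$ and $b$ given below. Here $g_0=y$ and $E$ is a permutation matrix, so (A2)–(A4) hold. We take $\hat y=\hat u=0$, $\lambda=(0,1,0)^\top$, $\lambda_g=0$ and $\lambda_0^\top=-\lambda^\top E^{-1}$.

The inequality is always active, with $N_{I_a}=\operatorname{diag}(1,-1)$ and $G_{I_a}=0$. This gives (A6). Since $N_{I_a}$ is invertible, so is $R_{I_a}$, and the upper left block of $R_{I_a}^{-1}$ vanishes. The lower block of $W_{I_a}$ vanishes too. Thus the right-hand side of (4.1) is zero, the equation is linear, and (A8) holds.

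**Example 5.1 (the Riccati condition).** For $\omega>0$ let
$$\dot a=u,\qquad\dot b=u^2-\omega^2a^2.$$
Then $\hat z=0$ satisfies (A5) with $\eta=0$. For every $\delta\ge0$ the family $I_+^\delta$ is empty and LC($I_+^\delta$) holds with $\beta=2$. So (A2)–(A8) hold for every $\omega$.

The controls $u_s(t)=s\cos(\pi t/2)$, $s>0$, generate feasible points with $\|z_s\|_Z\to0$ as $s\downarrow0$, and
$$J(z_s)-J(\hat z)=\frac{s^2}{2}\Big(1-\frac{4\omega^2}{\pi^2}\Big).$$
For $\omega>\pi/2$ the point $\hat z$ is not a local minimizer, contrary to [6, Theorem 4.1].

Adding (A1) does not repair that theorem. For $\omega=\pi/2$, Wirtinger's inequality $\int_0^1\dot a^2\,dt\ge\frac{\pi^2}{4}\int_0^1a^2\,dt$, valid when $a(0)=0$, shows that $\hat z$ is a global minimizer. Yet (4.7) fails along $z_s$.

For the family $I_+$, equation (4.1) has the solution
$$P(t)=\operatorname{diag}\big(-2\omega\tan(\omega(1-t)),\,0,\,0\big),$$
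which is bounded on $[0,1]$ exactly when $\omega<\pi/2$. Theorem 4.3 thus covers precisely the values of $\omega$ for which quadratic growth holds.

**Example 5.2 (the Legendre-Clebsch condition).** This is a known example [10, Example 4.1], written as a DAE problem. Let
$$\dot a=1,\qquad\dot b=au-u^2.$$
Then $\hat x(t)=(t,0,0)$, and (A5) holds with $\eta(t)=t$. Almost everywhere $I_+=I_a$ and $\ker N_{I_+}=\{0\}$. Hence (A2)–(A8) and Ric($I_+$) all hold.

Let $u_s=s$ on $[0,s]$ and $u_s=0$ elsewhere. The resulting points are feasible, $\|z_s-\hat z\|_Z\to0$ as $s\downarrow0$, and
$$J(z_s)-J(\hat z)=-\tfrac12s^3<0.$$
So strict complementarity almost everywhere does not repair [6, Theorem 4.1] either, and $\delta=0$ cannot be allowed in Theorem 4.3.

## 6. Conclusions

The index of the DAE enters the proofs only through Lemma 2.1. After that reduction, the local minimum principle of [6] follows in normal form from one variation. The sufficient condition of [6] is false as printed, but its conclusion holds once the index sets in the Legendre-Clebsch and Riccati conditions are corrected, and neither correction suffices without the other. Both proofs use that (OCP) has a locally fixed initial state and no terminal constraints. General boundary conditions and pure state inequalities are not treated here.

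## References

[1] A. L. Dontchev, W. W. Hager, A. B. Poore and B. Yang, *Optimality, stability, and convergence in nonlinear control*, Appl. Math. Optim. **31** (1995), 297–326.

[2] M. Gerdts, *Optimal Control of ODEs and DAEs*, Walter de Gruyter, Berlin/Boston, 2012.

[3] M. R. Hestenes, *Calculus of Variations and Optimal Control Theory*, Wiley, New York, 1966.

[4] K. Malanowski, *On normality of Lagrange multipliers for state constrained optimal control problems*, Optimization **52** (2003), 75–91.

[5] B. Martens, *Necessary Conditions, Sufficient Conditions, and Convergence Analysis for Optimal Control Problems with Differential-Algebraic Equations*, PhD thesis, Universität der Bundeswehr München, Neubiberg, 2019.

[6] B. Martens and M. Gerdts, *Necessary and sufficient conditions for optimal control problems subject to Hessenberg differential algebraic equations of arbitrary index and mixed control-state constraints*, Pure Appl. Funct. Anal. **4** (2019), 363–387.

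[7] H. Maurer, *First and second order sufficient optimality conditions in mathematical programming and optimal control*, Math. Program. Study **14** (1981), 163–177.

[8] H. Maurer and S. Pickenhain, *Second order sufficient conditions for control problems with mixed control-state constraints*, J. Optim. Theory Appl. **86** (1995), 649–667.

[9] N. P. Osmolovskii, *A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint*, Control Cybernet. **51** (2022), 151–169.

[10] N. P. Osmolovskii and V. M. Veliov, *Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints*, arXiv:2411.09395, 2024.

[11] S. Pickenhain, *Sufficiency conditions for weak local minima in multidimensional optimal control problems with mixed control-state restrictions*, Z. Anal. Anwend. **11** (1992), 559–568.

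[12] M. d. R. de Pinho and A. Ilchmann, *Weak maximum principle for optimal control problems with mixed constraints*, Nonlinear Anal. **48** (2002), 1179–1196.

[13] M. d. R. de Pinho and R. B. Vinter, *Necessary conditions for optimal control problems involving nonlinear differential algebraic equations*, J. Math. Anal. Appl. **212** (1997), 493–516.

[14] J. Sun, X. Li and J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM J. Control Optim. **54** (2016), 2274–2308.

[15] V. Zeidan, *The Riccati equation for optimal control problems with mixed state-control constraints: necessity and sufficiency*, SIAM J. Control Optim. **32** (1994), 1297–1321.
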